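\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ssF}{\mathcal{F}}
\newcommand{\ssP}{\mathcal{P}}
\newcommand{\ssE}{\mathcal{E}}
\newcommand{\rt}{\boldsymbol{\ast}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{\bf Certifying Optimal Values by Sampling Subproblems: A Sharp Separator Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solver for binary optimization can be trained without solved instances by making its value estimates consistent across subproblems. The known guarantee sums the inconsistencies over exponentially many subproblems, whereas training observes only their mean. We determine, in terms of separators, when the mean suffices for worst-case sparse instances and a random order of the variables. Suppose that, for every $m$, deleting a fraction $\kappa(m)/\sqrt m$ of the variables leaves components of size at most $m$, where $\kappa$ is nondecreasing. A small mean inconsistency forces a small error in the optimal value, uniformly in the dimension, if and only if $\liminf \kappa(m)/\sqrt{\ln\ln m}=0$. This covers every distribution over planar instances of bounded degree. For constant $\kappa$ we find the exact order of the error. We also give a decoder that returns probably approximately optimal solutions, and it works on both sides of the threshold.
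\end{abstract}

\section{Introduction}

Let $f$ be a real-valued function of $n$ binary variables, to be maximized. Fixing some of the variables leaves a sub-instance, whose optimal value is the larger of the two optimal values obtained by fixing one more variable. Megiddo, Wasserkrug, Davidovich and Shtern \cite{MWDS} proposed to train an estimator $V$ of these values by minimizing its deviations from this condition. They proved that the error of $V$ is at most the {\em sum} of the absolute deviations over the $2^n-1$ internal nodes of the search tree. A stochastic-gradient method, however, controls only the {\em mean} deviation at a sampled node, and for the mean their inequality loses a factor of order $2^n$. The question is whether a loss that can be estimated from samples says anything about optimality.

Self-training through dynamic programming has also been used for independent sets \cite{Brusca}. The bound on the optimality gap in \cite[Theorem 3.13]{DSWM} assumes accuracy in a weighted maximum norm. Bounds in terms of mean Bellman residuals \cite{Munos,XJ} involve a concentrability coefficient, which compares the sampled states with the states on an optimal path. For uniform sampling of the search tree it is exponential in $n$. In general, a small sampled residual is compatible with a large error \cite{Fujimoto}.

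We show that for large classes of instances the optimal path need never be sampled. The loss is evaluated after a random set of variables has been fixed to random values. The estimator is arbitrary, except that it does not see variables that no longer occur in the sub-instance. Neither the sampling nor the decoding uses a decomposition of the instance. Our inequalities hold for each instance separately, hence for every distribution of instances.

Assume that every variable occurs in a bounded number of terms and has bounded influence on $f$. Let $\eps(m)$ be the fraction of the variables that must be deleted to leave components of size at most $m$. The results are the following.
\begin{enumerate}
\item[(i)] If $\eps(m)\to0$, then a small loss on slightly perturbed instances yields probably approximately optimal solutions (Theorem \ref{th:sol}).
\item[(ii)] If $\eps(m)=o\big(\sqrt{(\ln\ln m)/m}\,\big)$, then a small loss implies that the estimated values are accurate (Theorem \ref{th:val}). Planar instances have $\eps(m)=O(1/\sqrt m)$.
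\item[(iii)] The condition in (ii) is sharp. There are instances with $\eps(m)=O\big(\sqrt{(\ln\ln m)/m}\,\big)$, and estimators with loss at most $\exp(-n^{1/4})$, that underestimate the optimum by $\Omega(n)$ (Theorem \ref{th:bad}).
\end{enumerate}
In (i) and (ii) the required loss does not depend on $n$, and its evaluation involves neither solved instances nor policies. For $\eps(m)=O(1/\sqrt m)$, the worst error per variable at loss $\psi$ turns out to be of order exactly $1/\sqrt{\ln\ln\ln(1/\psi)}$ (Theorem \ref{th:sharp}).

The proof of (ii) compares the boundary of a block of $m$ variables with the fluctuation, of order $\sqrt m$, in the number of its fixed variables. This comparison comes from the theory of random fields. It is due to Imry and Ma \cite{IM}, was made rigorous in the borderline dimension two by Aizenman and Wehr \cite{AW}, and was quantified with multiscale arguments by Dario, Harel and Peled \cite{DHP}. Here we have neither translation invariance nor convexity in the random parameter, and we use a decreasing energy to select a scale.

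Instances with small separators have classical approximation schemes \cite{LT}. Our subject is the soundness of the training method, and we claim no new approximability result. The constants are large, and by Theorem \ref{th:sharp} the slow rate in (ii) is unavoidable in this generality.

\section{Sub-instances and sampled deviations}

\begin{definition}\rm
An {\em instance} of dimension $n$ is a function $f=\sum_a f_a$ on $\{0,1\}^n$, where each {\em term} $f_a$ depends only on a given set of variables, its {\em scope}. We write $f\in\ssF_d$ if every variable lies in at most $d$ scopes, and flipping one variable changes $f$ by at most $1$.
\end{definition}

Two variables are {\em adjacent} if they share a scope. For a set $Q$ of variables, $\partial Q$ is the set of variables outside $Q$ that have a neighbor in $Q$, and $\overline Q=Q\cup\partial Q$.

\begin{definition}\rm
An instance is {\em $(\eps,m)$-separable} if deleting at most $\eps n$ variables leaves connected components of size at most $m$. For a nondecreasing function $\kappa\ge1$, the class $\ssF_d(\kappa)$ consists of the instances in $\ssF_d$ that are $(\kappa(m)/\sqrt m,\,m)$-separable for every integer $m\ge16$.
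\end{definition}

Suppose a set $S$ is deleted from $f\in\ssF_d$. The remaining variables of any one scope belong to a single component. Hence every variable lies in $\overline C$ for at most $d$ components $C$, and
\begin{equation}\label{eq:bd}
\sum_C|\partial C|\le d\,|S| .
\end{equation}
Call a component {\em regular} if $|\partial C|\le|C|$. By (\ref{eq:bd}), the other components contain at most $d|S|$ variables altogether.

A {\em state} is a vector $\xi\in\{0,1,*\}^n$, where $*$ marks a free variable. The state in which all variables are free is denoted by $\rt$, and $\xi^{j,b}$ is $\xi$ with coordinate $j$ replaced by $b$. Let $V^*(\xi)$ be the maximum of $f$ over the completions of $\xi$. A fixed variable is {\em buried} if all its neighbors are fixed.

\begin{definition}\label{def:est}\rm
An {\em estimator} for $f$ is a real-valued function $V$ on the states such that $V=f$ on $\{0,1\}^n$, and flipping a buried variable does not change $V-V^*$.
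\end{definition}

This holds whenever $V$ is the sum of the terms whose scopes are completely fixed, plus the output of an arbitrary network that receives the free variables and the remaining terms. The output is taken to be zero when no variable is free. The definition has the following consequence.
\begin{equation}\label{eq:buried}
\begin{minipage}{0.85\textwidth}
If all the variables of $\overline C$ are fixed, then changing the values on $C$ changes $V$ by the same amount as it changes $f$.
\end{minipage}
\end{equation}

Denote $z_+=\max\{z,0\}$ and
\begin{align*}
\delta_j(\xi)&=\max\big\{V(\xi^{j,0}),\,V(\xi^{j,1})\big\}-V(\xi^{j,*}),\\
\gamma_j(\xi)&=\big(\,|V(\xi^{j,0})-V(\xi^{j,1})|-1\,\big)_+ .
\end{align*}
For $f\in\ssF_d$, both vanish when $V=V^*$.

\begin{definition}\rm
Fix the variables in a uniformly random order $j_1,\ldots,j_n$ to independent uniform bits, and let $\xi(t)$ be the state after $t$ steps. Define
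\[
\Psi=\frac1n\sum_{t=0}^{n-1}\EE\,\big|\delta_{j_{t+1}}(\xi(t))\big| ,
\qquad
\Gamma=\frac1n\sum_{t=0}^{n-1}\EE\,\gamma_{j_{t+1}}(\xi(t)) .
\]
\end{definition}

Thus $\Psi$ is the loss of \cite{MWDS}, with a random order and with each sum replaced by a mean. The quantity $\Gamma$ is zero if $V$ is no more sensitive to one fixed value than $f$ is allowed to be. Three evaluations of $V$ give an unbiased sample of both.

Let $\EE_\rho$ denote expectation over a state with independent coordinates, each equal to $0,1,*$ with probabilities $\rho/2,\,\rho/2,\,1-\rho$. We call $\rho$ the {\em density}. The random order can be generated by independent uniform times in $[0,1]$. Conditioning on the time of variable $j$ gives
\begin{equation}\label{eq:loss}
n\Psi=\sum_j\int_0^1\EE_\rho|\delta_j|\,d\rho ,\qquad
n\Gamma=\sum_j\int_0^1\EE_\rho\,\gamma_j\,d\rho .
\end{equation}

We will use the inequality of \cite{MWDS} only on sets of bounded size. For a set $C$, let $V_C(\xi)$ be the maximum of $V$ over the states obtained from $\xi$ by fixing all the free variables of $\overline C$. Let
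\[
R_C(\xi)=\sum_{j\in\overline C}\ \sum_\zeta|\delta_j(\zeta)| ,
\]
where $\zeta$ ranges over the states that agree with $\xi$ outside $\overline C$. Note that $R_C$ does not depend on the coordinates in $\overline C$.

\begin{prop}\label{pr:repair}
For every $C$ we have $|V-V_C|\le R_C$. Suppose deleting a set of variables from $f\in\ssF_d$ leaves components of size at most $m$, and $\min\{\rho/2,\,1-\rho\}\ge\lambda>0$. Then
\[
\sum_{C\ {\rm regular}}\EE_\rho R_C\ \le\ d\,\lambda^{-2m}\sum_j\EE_\rho|\delta_j| .
\]
\end{prop}
\begin{proof}
The first claim is \cite[Proposition 4]{MWDS} for the tree that fixes the free variables of $\overline C$ one by one. It follows by induction from $|\max\{A,B\}-\max\{a,b\}|\le|A-a|+|B-b|$. For a regular $C$, every pattern on $\overline C$ has probability at least $\lambda^{2m}$, so $\EE_\rho R_C\le\lambda^{-2m}\sum_{j\in\overline C}\EE_\rho|\delta_j|$. Each $j$ lies in at most $d$ of the sets $\overline C$.
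\end{proof}

\section{Finding approximately optimal solutions}

Sequential greedy fixing moves to states that the loss almost never samples. We therefore make all the decisions at a single sampled state. Ties are broken by a random perturbation, as in the isolation lemma \cite{MVV}.

Let $0<\eps\le1/4$, draw $h$ uniformly from $[-\eps,\eps]^n$, and put $f^h(x)=f(x)+\sum_jh_jx_j$. The new terms do not affect adjacency. Let $V^h$ be an estimator for $f^h$, measurable in $h$, with loss $\Psi^h$. We assume that $V^h(\xi)-h_j\xi_j$ does not depend on $h_j$ when $j$ is fixed in $\xi$. The networks described after Definition \ref{def:est} have this property.

The decoder draws $\rho$ uniformly from $[\eps,2\eps]$ and a state $\xi$ of density $\rho$, independently of $h$. It returns the completion $\hat x$ of $\xi$ in which each free variable $j$ takes a value $b$ that maximizes $V^h(\xi^{j,b})$.

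\begin{theorem}\label{th:sol}
If $f\in\ssF_d$ is $(\eps,m)$-separable, then
\[
\frac1n\,\EE\big[\max f-f(\hat x)\big]\ \le\ 8d\eps+d\,m\,(2/\eps)^{2m+3}\ \EE\,\Psi^h .
\]
\end{theorem}
\begin{proof}
Let $S$ be the deleted set. For a regular component $C$, choose a state that attains $V^h_C(\xi)$, and let $y^C$ and $z^C$ be its values on $C$ and on $\partial C$.

First we compare $\hat x$ with $y^C$. They agree on the fixed variables of $C$. For a free $j\in C$, let $g_j=V_C^h(\xi^{j,1})-V_C^h(\xi^{j,0})$. If $g_j\neq0$, its sign determines $y^C_j$. If $|g_j|>2R_C$, then $\hat x_j=y^C_j$ by Proposition \ref{pr:repair}. Since $g_j-h_j$ does not depend on $h_j$, the probability that $|g_j|\le\eps^2$ is at most $\eps$. Therefore
\[
\Pr\{\hat x_j\ne y^C_j\}\le\eps+2\eps^{-2}\,\EE R_C .
\]
By Proposition \ref{pr:repair} with $\lambda=\eps/2$ and by (\ref{eq:loss}), the expected number of disagreements in all the regular components is at most
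\begin{equation}\label{eq:mis}
\eps n+2dm\,\eps^{-3}(2/\eps)^{2m}\,n\,\EE\Psi^h .
\end{equation}

Next we use the exchange argument familiar from local search \cite{CH}. Let $x'$ be a maximizer of $f$, modified to agree with $\xi$. Then $\EE f(x')\ge\max f-2\eps n$. Let $x''$ be obtained from $x'$ by substituting $y^C$ on every regular $C$. No term meets two components, so the effects of these substitutions add up.

If the values on $\partial C$ were $z^C$, the substitution on $C$ would not decrease $f^h$, by (\ref{eq:buried}) and the choice of $(y^C,z^C)$. With the actual values on $\partial C$, it decreases $f^h$ by at most $2|\partial C|$. By (\ref{eq:bd}) and $|h_j|\le\eps$,
\[
f(x'')\ge f(x')-2d\eps n-\eps n .
\]
Finally, $\hat x$ and $x''$ differ only at the variables counted in (\ref{eq:mis}) and at the at most $(1+d)\eps n$ variables outside the regular components. The multiples of $\eps n$ add up to $(5+3d)\eps n\le8d\eps n$.
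\end{proof}

\begin{remark}\rm
Suppose that for every $\eps$ there is an $m$ such that all the instances of a subclass of $\ssF_d$ are $(\eps,m)$-separable. The bound is linear in the loss, so it can be averaged over any distribution on the subclass. By Markov's inequality, for every $\alpha>0$ there are $\eps,\psi>0$, independent of the dimension and of the distribution, such that an expected loss of at most $\psi$ implies
$\Pr\{f(\hat x)\ge\max f-\alpha n\}\ge1-\alpha$.
\end{remark}

\section{Estimating the optimal values}

The values are more delicate than the solutions, because a small bias in each step can accumulate over $n$ steps. For a function $F$ on the states, denote
\[
\nabla_jF(\xi)=\tfrac12\big(F(\xi^{j,0})+F(\xi^{j,1})\big)-F(\xi^{j,*}) .
\]
If the coordinates in a set $Q$ have density $s$ and the others are held constant, then the derivative of the mean of $F$ with respect to $s$ is the mean of $\sum_{j\in Q}\nabla_jF$. The error $D=V-V^*$ vanishes at density $1$, so
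\begin{equation}\label{eq:drift}
D(\rt)=-\sum_j\int_0^1\EE_\rho\nabla_jD\ d\rho .
\end{equation}
We have $\nabla_jV=\delta_j-\frac12|V(\xi^{j,0})-V(\xi^{j,1})|$ and, for $f\in\ssF_d$, $-\frac12\le\nabla_jV^*\le0$. Hence
\begin{equation}\label{eq:crude}
|\nabla_jD|\le\tfrac12+|\delta_j|+\tfrac12\gamma_j .
\end{equation}

\subsection{Functions with small oscillations}

Let $\osc_QF$ be the maximum of $|F(\xi)-F(\xi')|$ over pairs of states that agree outside $Q$.

\begin{prop}\label{pr:osc}
Let $f\in\ssF_d$ and $F_C=V_C-V^*$. Then $|\nabla_jF_C|\le1$ for every $j\in C$, and $\osc_QF_C\le4|\partial Q|$ for every $Q\subseteq C$.
\end{prop}
\begin{proof}
For $j\in C$, the value $V_C(\xi^{j,*})$ is the larger of $V_C(\xi^{j,0})$ and $V_C(\xi^{j,1})$. By (\ref{eq:buried}) these two differ by at most $1$. So $-\frac12\le\nabla_jV_C\le0$, and the first claim follows.

Let $\phi(y,z)$ be the value of $f$ at the point with $y$ on $Q$, $z$ on $\partial Q$, and zeros elsewhere. On the states $\zeta$ in which $\overline C$ is fixed, the function $W(\zeta)=V(\zeta)-\phi(\zeta_Q,\zeta_{\partial Q})$ does not depend on $\zeta_Q$, by (\ref{eq:buried}). Moreover, $V(\zeta)$ is within $|\partial Q|$ of $\phi(\zeta_Q,0)+W(\zeta)$, and these two summands can be maximized separately. Therefore
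\[
\Big|V_C(\xi)-\max_y\phi(y,0)-c(\xi)\Big|\le|\partial Q| ,
\]
where $y$ ranges over the completions of $\xi_Q$, and $c(\xi)$ does not depend on $\xi_Q$. The function $V^*$ is itself an estimator, and $V^*_C=V^*$. It therefore satisfies the same inequality with another $c$. Subtracting shows that $F_C$ is within $2|\partial Q|$ of a function that does not depend on $\xi_Q$.
\end{proof}

An oscillation of order $\sqrt{|Q|}$ on one block $Q$ is compatible with a constant mean of $\nabla_jF$. An example is the number of fixed variables in $Q$, truncated at one standard deviation from its mean. The next proposition shows that this cannot happen on many scales at once.

\begin{prop}\label{pr:scales}
Let $K\ge16$ be an integer and $m_k=K^{k+1}$. Let $\ssP_0,\ldots,\ssP_K$ be partitions of a set $A$ of variables, each refining the next, such that the blocks of $\ssP_k$ have size at most $m_k$. Suppose $|\nabla_jF|\le1$ for all $j\in A$, and put $o_k=\sum_{Q\in\ssP_k}\osc_QF$. Then, for $1/K\le\rho\le1-1/K$,
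\[
\Big|\sum_{j\in A}\EE_\rho\nabla_jF\Big|\ \le\
\frac{2}{\beta\sigma K}\sum_{k=0}^Ko_k\sqrt{m_k}\ +\ K^{-1/4}|A| ,
\]
where $\sigma=\sqrt{\rho(1-\rho)}$ and $\beta=\sqrt{(\ln K)/2}$.
\end{prop}
\begin{proof}
We begin with two facts about changing the density on a set $Q$ of $q$ coordinates while the other coordinates are held constant.

First, let $p(s)$ be the mean of $F$ when $Q$ has density $s$. Let $v_j=1/s$ if $j$ is fixed, and $v_j=-1/(1-s)$ otherwise. The $v_j$ are independent, with mean $0$ and variance $1/(s(1-s))$, and $p''(s)$ is the mean of $F\sum_{i\ne j}v_iv_j$. Subtracting a constant from $F$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:second}
|p''(s)|\le\frac{\osc_QF}{2}\cdot\frac{\sqrt{2q(q-1)}}{s(1-s)}\le\frac{q\,\osc_QF}{s(1-s)} .
\end{equation}
Second, under density $\rho$, the likelihood ratio of density $s$ to density $\rho$ on $Q$ has second moment
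\begin{equation}\label{eq:chi}
\big(1+(s-\rho)^2/\sigma^2\big)^q\le\exp\big(q(s-\rho)^2/\sigma^2\big).
\end{equation}

For a block $Q$, let $G_Q$ be the conditional expectation, under $\EE_\rho$, of $\sum_{j\in Q}\nabla_jF$ given the coordinates outside $Q$. Define the energy
\[
\ssE_k=\sum_{Q\in\ssP_k}\frac{\EE_\rho G_Q^2}{|Q|}\ \in\ \big[0,|A|\big].
\]
Fix $k<K$. For $P\in\ssP_{k+1}$, let $H_P=\sum_{Q\subseteq P}G_Q$, where $Q$ ranges over blocks of $\ssP_k$. Then $G_P$ is the conditional expectation of $H_P$ given the coordinates outside $P$. By the Cauchy--Schwarz inequality,
\[
\EE_\rho(H_P-G_P)^2=\EE_\rho H_P^2-\EE_\rho G_P^2
\le|P|\Big(\sum_{Q\subseteq P}\frac{\EE_\rho G_Q^2}{|Q|}-\frac{\EE_\rho G_P^2}{|P|}\Big).
\]
Hence $\ssE_{k+1}\le\ssE_k$, and
\begin{equation}\label{eq:energy}
\sum_{P\in\ssP_{k+1}}\sqrt{\EE_\rho(H_P-G_P)^2}\ \le\ \sqrt{|A|\,(\ssE_k-\ssE_{k+1})} .
\end{equation}

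Put $\eta=\beta\sigma/\sqrt{m_{k+1}}$. Since $4\beta^2\le K/2\le\sigma^2K^2$ and $m_{k+1}\ge K^2$, we have $\eta\le\sigma^2/2$. Thus $s(1-s)\ge\sigma^2/2$ for all $s\in[\rho,\rho+\eta]$.

Hold the coordinates outside $P$ constant, and write $\langle\cdot\rangle_s$ for the mean when $P$ has density $s$. By the mean value theorem, some $s\in[\rho,\rho+\eta]$ satisfies
\[
\Big|\Big\langle\sum_{j\in P}\nabla_jF\Big\rangle_s\Big|\le\frac{\osc_PF}{\eta} .
\]
Apply (\ref{eq:second}) to each block $Q\subseteq P$, conditionally on the coordinates outside $Q$. This gives
\[
\Big|\Big\langle\sum_{j\in P}\nabla_jF\Big\rangle_s-\langle H_P\rangle_s\Big|
\le\frac{2\eta\,m_k}{\sigma^2}\sum_{Q\subseteq P}\osc_QF .
\]
By (\ref{eq:chi}) and $e^{\beta^2/2}=K^{1/4}$,
\[
\big|\langle H_P\rangle_s-G_P\big|\le K^{1/4}\sqrt{\big\langle(H_P-G_P)^2\big\rangle_\rho}\ .
\]
The sum of the three right-hand sides bounds $|G_P|$, and it does not involve $s$. Average over the coordinates outside $P$, sum over $P$, and use Jensen's inequality and (\ref{eq:energy}):
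\[
\Big|\sum_{j\in A}\EE_\rho\nabla_jF\Big|\le
\frac{o_{k+1}\sqrt{m_{k+1}}}{\beta\sigma}
+\frac{2\beta}{\sqrt K}\cdot\frac{o_k\sqrt{m_k}}{\sigma}
+K^{1/4}\sqrt{|A|(\ssE_k-\ssE_{k+1})} .
\]
Here $2\beta/\sqrt K\le1/\beta$, because $\ln K\le\sqrt K$. Now average over $k=0,\ldots,K-1$. The energy differences add up to at most $|A|$, so the average of the last term is at most $K^{1/4}|A|/\sqrt K$.
\end{proof}

\subsection{An inequality that does not depend on the dimension}

\begin{theorem}\label{th:val}
Let $K\ge16$ be an integer and $M=K^{K+1}$. For every $f\in\ssF_d(\kappa)$ and every estimator $V$,
\[
\frac1n\big|V(\rt)-\max f\big|\ \le\
\frac{80\,d\,\kappa(M)}{\sqrt{\ln K}}\ +\ 3dM(2K)^{2M}\,\Psi\ +\ \Gamma .
\]
For every $t$, the same bound holds for $\frac1n\EE\,|V(\xi(t))-V^*(\xi(t))|$.
\end{theorem}
\begin{proof}
Write $\kappa=\kappa(M)$ and $m_k=K^{k+1}$. For $k=0,\ldots,K$, choose at most $\kappa n/\sqrt{m_k}$ variables whose deletion leaves components of size at most $m_k$. Let $S_k$ be the union of the sets chosen for $k,\ldots,K$. Then $|S_k|\le2\kappa n/\sqrt{m_k}$ and $|S_K|\le\kappa n/\sqrt M$. Call the components left by deleting $S_k$ the $k$-components. Each has size at most $m_k$ and, for $k<K$, lies in a $(k+1)$-component.

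For a regular $K$-component $C$, let $A_C=C\setminus S_0$, and let $\ssP_k$ consist of the nonempty intersections of $A_C$ with the $k$-components. We apply Proposition \ref{pr:scales} to $F_C$ and $A_C$. The oscillation on a block is at most the oscillation on the $k$-component that contains it. By Proposition \ref{pr:osc} and (\ref{eq:bd}), the numbers $o_k$, summed over all $C$, total at most $4d|S_k|\le8d\kappa n/\sqrt{m_k}$. Since $(K+1)/K\le17/16$, for $1/K\le\rho\le1-1/K$ we obtain
\[
\Big|\sum_C\sum_{j\in A_C}\EE_\rho\nabla_jF_C\Big|\le\frac{17\,d\kappa n}{\beta\sigma}+K^{-1/4}n .
\]
For $j\in A_C$ we have $|\nabla_jD-\nabla_jF_C|\le2R_C$. By Proposition \ref{pr:repair} with $\lambda=1/(2K)$, replacing each $F_C$ by $D$ adds at most $2dM(2K)^{2M}\sum_j\EE_\rho|\delta_j|$ to this bound.

For all the other pairs $(j,\rho)$ in (\ref{eq:drift}) we use (\ref{eq:crude}). The excluded densities have measure $2/K$, and at most $|S_0|+d|S_K|\le3d\kappa n/\sqrt K$ variables belong to no $A_C$. Using (\ref{eq:loss}) and $\int_0^1d\rho/\sqrt{\rho(1-\rho)}=\pi$, we get
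\[
\frac{|D(\rt)|}{n}\le\frac{17\pi\sqrt2\,d\kappa}{\sqrt{\ln K}}+\frac1{K^{1/4}}+\frac1K+\frac{3d\kappa}{2\sqrt K}
+\big(1+2dM(2K)^{2M}\big)\Psi+\frac\Gamma2 .
\]
The first claim follows from $17\pi\sqrt2<76$ and $K^{-1/4}\le1/\sqrt{\ln K}$.

For the second claim, condition on $\xi(t)$ and substitute its fixed values into $f$ and $V$. Keep the substituted variables as idle variables, which lie in no scope and which the estimator ignores. The result is an instance in $\ssF_d(\kappa)$ of dimension $n$, together with an estimator. Its quantities $n\Psi$ and $n\Gamma$ are the conditional expectations of the sums of $|\delta|$ and $\gamma$ along the rest of the original path. Apply the first claim and average.
\end{proof}

\begin{remark}\rm
This bound is also linear in the loss, so it can be averaged over any distribution on $\ssF_d(\kappa)$. It certifies every solution $x$, including one found by sequential fixing: the gap $\max f-f(x)$ exceeds the observable number $V(\rt)-f(x)$ by at most $n$ times the bound.
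\end{remark}

\section{Consistent estimates that are wrong}

Consider $f(x)=-\sum_jx_j$, and add to it the bonus $\min\{\sum_jx_j,\,n/4\}-n/4$. The optimal values of the modified objective satisfy the optimality condition. They agree with $f$ at all but an exponentially small fraction of the complete assignments, and yet they miss $\max f$ by $n/4$. They do not form an estimator, because the bonus reads buried variables.

We will construct an instance that itself reports such a count through a few variables. The count is passed up a tree whose links grow wider toward the root, as in a fat-tree \cite{Leiserson}. Each link carries only the deviation of the count from a reference value.

We need the following standard facts about the random path.

\begin{prop}\label{pr:conc}
Suppose $X$ depends on at most $m$ coordinates of the state, and changes by at most $1$ when one coordinate changes. Then $|\EE X(\xi(t+1))-\EE X(\xi(t))|\le m/n$, and
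\[
\Pr\big\{|X(\xi(t))-\EE X(\xi(t))|\ge\lambda\big\}\le2\exp\big(-\lambda^2/(8m)\big).
\]
\end{prop}
\begin{proof}
The variable $j_{t+1}$ is uniformly distributed, which gives the first claim. For the second, reveal the relevant coordinates one by one. The conditional laws given two possible values of the next coordinate can be coupled so that the states differ in at most two coordinates. Thus the martingale differences are bounded by $2$, and Azuma's inequality applies.
\end{proof}

\subsection{The instance}

Let $u_k=\lceil100\sqrt{2^k\ln k}\,\rceil$. Fix a constant $k_0\ge3$ so large that
\[
\sum_{k\ge k_0}\frac{16u_k}{2^k}\le\frac1{100},\qquad
\sum_{k\ge k_0}\frac4{k^2}\le\frac1{10},\qquad
\prod_{l=k_0}^k(2^{l+1}+1)\le e^{2u_k}\quad(k\ge k_0).
\]
Let $L$ be large and $N=2^L$. Take $N$ disjoint complete binary trees, with leaves at level $k_0$ and roots at level $L$. Each leaf has $2^{k_0}$ {\em input} variables. Each node $v$ at level $k$ has a {\em register} $z_v$ of $16u_k$ variables. There are $N^2$ inputs and at most $N^2/100$ register variables, so $N^2\le n\le1.01N^2$. The subtree of a node at level $k$ contains at most $2^{k+1}$ variables.

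A {\em label} of level $k$ is an integer vector $\tau=(\tau_{k_0},\ldots,\tau_k)$ with $|\tau_l|\le2^l$. Its prefix of level $k-1$ is denoted by $\tau^-$. Assign to the labels of level $k$ words $c_\tau\in\{0,1\}^{16u_k}$ at pairwise Hamming distances greater than $4u_k$. A greedy choice succeeds, because by Hoeffding's inequality a ball of radius $4u_k$ contains at most a fraction $e^{-2u_k}$ of the cube. The {\em amount} that a register $z$ reports under $\tau$ is
\[
a_\tau(z)=\big(u_k-\dist(z,c_\tau)\big)_+ .
\]
The supports of different functions $a_\tau$ are disjoint, and no edge of the cube joins two of them.

For a leaf $v$, let $J_v^\tau(x)$ be the sum of its inputs. For any other node, let $J_v^\tau(x)$ be the sum of $a_{\tau^-}(z_c)$ over its two children $c$. The term of a node $v$ at level $k$ is
\[
-\sum_\tau\Big(a_\tau(z_v)-\big(J^\tau_v(x)-\tau_k\big)_+\Big)_+ ,
\]
and at a leaf we also subtract the sum of the inputs. The scope consists of $z_v$ together with the children's registers or the inputs. Let $f$ be the sum of all these terms. Every variable lies in at most two scopes and changes $f$ by at most $2$. A variable of a root register changes $f$ by at most $1$.

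For a state $\xi$ we now define integers $I_v^\tau$ and $Y_v^\tau$ recursively. At a leaf, $I_v^\tau$ is the number of inputs fixed to $1$. Elsewhere, $I_v^\tau=\sum_cY_c^{\tau^-}$. Let $\underline a$ and $\overline a$ be the least and greatest values of $a_\tau(z_v)$ over the completions of $\xi$. Then $Y_v^\tau$ is the point of $[\underline a,\overline a]$ nearest to $I_v^\tau-\tau_k$. Changing one coordinate of $\xi$ changes each $I_v^\tau$ and each $Y_v^\tau$ by at most $1$.

The next proposition says that $Y^\tau_v$ is the largest amount that can be reported at no cost. Let $F_v$ be the sum of the terms in the subtree of $v$, and let $F_v^*$ be its maximum over the completions of $\xi$.

\begin{prop}\label{pr:rigid}
For every state $\xi$, node $v$, and label $\tau$ of the level of $v$, every completion $x$ satisfies
\[
F_v(x)\le F^*_v-\big(a_\tau(z_v)-Y_v^\tau\big)_+ ,
\]
and some completion has $F_v(x)=F_v^*$ and $a_\tau(z_v)=Y_v^\tau$.
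\end{prop}
\begin{proof}
We use induction on the level $k$. Let $F^-$ be minus the sum of the inputs if $v$ is a leaf, and $\sum_cF_c$ otherwise. Let $\mu$ be its maximum over the completions. For every $\tau$,
\[
F^-(x)\le\mu-\big(J_v^\tau(x)-I_v^\tau\big)_+ ,
\]
and some completion has $F^-=\mu$ and $J_v^\tau=I_v^\tau$. At a leaf this is immediate, and elsewhere it follows from the induction hypothesis.

Put $B_\tau=(I_v^\tau-\tau_k)_+$. For a given $z_v=z$, at most one label has a positive amount. Increasing $J_v^\tau$ beyond $I_v^\tau$ costs at least as much in $F^-$ as it saves in the term of $v$. So the best value of $F_v$ given $z$ is $\mu-p(z)$, where
\[
p(z)=\sum_\tau\big(a_\tau(z)-B_\tau\big)_+ .
\]
The allowed values of $z$ form a subcube $Z$. Since $Z$ is connected, $a_\tau$ takes on it every integer value in $[\underline a,\overline a]$. There are two cases.

First, suppose all the amounts vanish at some point of $Z$. Then $\min_Zp=0$ and $Y_v^\tau=\min\{B_\tau,\overline a\}$. Hence $p(z)\ge(a_\tau(z)-Y_v^\tau)_+$ on $Z$. If $Y_v^\tau=0$, that point proves the second claim. Otherwise, any $z\in Z$ with $a_\tau(z)=Y_v^\tau$ proves it.

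Second, suppose there is no such point. By connectedness, $Z$ lies in the support of a single label. For every other label, the amount and $Y_v^\tau$ are zero, and both claims are trivial. For that label,
\[
p(z)-\min_Zp=\big(a_\tau(z)-\max\{B_\tau,\underline a\}\big)_+=\big(a_\tau(z)-Y_v^\tau\big)_+
\]
on $Z$, which gives both claims.
\end{proof}

Let $Y^\tau$ be the sum of $Y_v^\tau$ over the $N$ roots. Proposition \ref{pr:rigid} implies that, for every nondecreasing function $\chi$ with Lipschitz constant $1$,
\begin{equation}\label{eq:bonus}
V^*(\xi)+\chi\big(Y^\tau(\xi)\big)=\max_x\Big\{f(x)+\chi\Big(\sum_{v\ {\rm root}}a_\tau(z_v)\Big)\Big\},
\end{equation}
where $x$ ranges over the completions of $\xi$. In particular, the left-hand side satisfies the optimality condition exactly.

\subsection{The estimator}

Let $w=\lfloor Nu_L/100\rfloor$, $q=\lfloor n/(128w)\rfloor$, and $t_i=iw$. On each interval $[t_i,t_{i+1}]$, a suitable label makes the roots follow the number of inputs fixed to $1$.

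\begin{prop}\label{pr:window}
For every $i=0,\ldots,q-1$ there is a label $\tau$ of level $L$ such that
\[
\EE\,Y^\tau(\xi(t_{i+1}))-\EE\,Y^\tau(\xi(t_i))\ge w/3 .
\]
\end{prop}
\begin{proof}
For $k=k_0,\ldots,L$ in turn, set $\tau_k=\lfloor\EE I_v(\xi(t_i))-u_k/2\rfloor$, where $v$ is any node at level $k$. We omit the superscripts, which are prefixes of $\tau$. The choice is well defined because $I_v$ depends only on the earlier entries, and it satisfies $|\tau_k|\le2^k$.

Call a node $v$ at level $k$ {\em open} if at most $u_k/4$ variables of its register are fixed and $|I_v-\tau_k-u_k/2|\le u_k/8$. At an open node, $\underline a=0$ and $\overline a\ge3u_k/4$. Therefore increasing $I_v$ by one increases $Y_v$ by one.

Let $t_i\le t<t_{i+1}$. Since $t\le n/128$, the expected number of fixed variables in $z_v$ is at most $u_k/8$. Since $u_L/2^L\le2u_k/2^k$, Proposition \ref{pr:conc} shows that $\EE I_v$ has moved by at most $w2^{k+1}/n\le u_k/25$ since time $t_i$. If $v$ is not open, then one of these two quantities deviates from its mean by at least $u_k/16$. By Proposition \ref{pr:conc}, this has probability at most
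\[
4\exp\big(-u_k^2/(4096\cdot2^k)\big)\le4/k^2 .
\]
The factor $\sqrt{\ln k}$ in $u_k$ is what makes these probabilities summable.

Thus, with probability at least $1-\frac1{128}-\frac1{10}$, a given input is free and all the nodes from its leaf to the root are open. Fixing such an input to a random bit increases $Y^\tau$ by $\frac12$ on average. Fixing any other input does not decrease $Y^\tau$, and fixing a register variable decreases it by at most $1$. The expected increase of $Y^\tau$ in step $t+1$ is therefore at least
\[
\frac{N^2}{n-t}\Big(\frac12\Big(1-\frac1{128}-\frac1{10}\Big)-\frac1{100}\Big)\ge\frac13 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:bad}
There is a constant $c_0\ge1$ such that, for every sufficiently large $L$, there are an instance in $\ssF_2\big(c_0\sqrt{\ln\ln m}\,\big)$ of dimension $n\in[4^L,\,1.01\cdot4^L]$ and an estimator $V$ with
\[
\Psi\le\exp(-n^{1/4}),\qquad\Gamma=0,\qquad V(\rt)\le V^*(\rt)-\frac n{1600} .
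\]
\end{theorem}
\begin{proof}
We work with the function $f$ above, and divide $f$ and $V$ by $2$ at the end.

{\em Separators.} Given $m\ge2^{k_0+1}$, let $k$ be the largest integer with $2^{k+1}\le m$. Delete all the registers of levels at least $k$. Each remaining component lies in a subtree of level at most $k$, so it has size at most $m$. The number of deleted variables is at most
\[
N^2\sum_{l\ge k}16u_l2^{-l}=O\big(n\sqrt{(\ln\ln m)/m}\,\big).
\]
For the finitely many smaller values of $m$, delete all the variables.

{\em Definition of $V$.} Let $Y^i$ be the function $Y^\tau$ that Proposition \ref{pr:window} provides for $i$. Put
\[
y_i=\EE Y^i(\xi(t_i))+w/12,\qquad
X_i=\min\big\{(Y^i-y_i)_+,\ w/6\big\}\qquad(i<q),
\]
and $X_q=0$. Let
\[
V^i=V^*+X_i-(q-i)\,w/6 .
\]
By (\ref{eq:bonus}), every $V^i$ satisfies the optimality condition. Call a state {\em exceptional} if some root register is completely fixed. For a state with $t$ fixed variables, let $V=V^*$ if the state is exceptional or $t\ge t_q$. Otherwise let $V=V^i$, where $t_i\le t<t_{i+1}$.

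The choice of formula depends only on the set of free variables. In a state that is not exceptional, no variable of a root register is buried. Hence flipping a buried variable shifts the maximum in (\ref{eq:bonus}) and $V^*$ by the same amount, so $V$ is an estimator. Flipping any variable changes the objective in (\ref{eq:bonus}) by at most $2$. Therefore $|V(\xi^{j,0})-V(\xi^{j,1})|\le2$, which gives $\Gamma=0$ after the division.

{\em The error.} Since $\xi(0)=\rt$, we have $X_0(\rt)=0$ and $V(\rt)=V^*(\rt)-qw/6$. Since $w=o(n)$, we have $qw\ge n/130$ for large $L$. After the division the error is at least $n/1560$.

{\em The loss.} All deviations vanish from time $t_q$ on. For $t\le t_q$, the state $\xi(t)$ is exceptional with probability at most $N\cdot128^{-16u_L}$. Apart from steps that end in an exceptional state, a deviation can occur only in a step from $t_{i+1}-1$ to $t_{i+1}$.

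The deviation in such a step is zero if both children have $X_i=w/6$ and $X_{i+1}=0$, because then $V^i=V^{i+1}$ at both. If one of these two equalities fails at $\xi(t_{i+1})$, then by Proposition \ref{pr:window} either $Y^i$ or $Y^{i+1}$ deviates from its mean by at least $w/12$. By Proposition \ref{pr:conc}, this has probability at most $4\exp(-w^2/(1152n))=e^{-\Omega(N)}$. Allowing for both children at most doubles the probability.

Finally, $|V-V^*|\le n$, so every deviation is at most $2n$ in absolute value. Hence, for large $L$,
\[
\Psi\le2n\big(N\cdot128^{-16u_L}+e^{-\Omega(N)}\big)\le\exp(-n^{1/4}).\qedhere
\]
\end{proof}

\subsection{The threshold}

\begin{definition}\rm
Let $\omega_{d,\kappa}(\psi)$ be the supremum of $|V(\rt)-\max f|/n$ over the instances $f\in\ssF_d(\kappa)$ of all dimensions $n$, and over all estimators $V$ with $\Psi+\Gamma\le\psi$.
\end{definition}

\begin{theorem}\label{th:sharp}
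Let $d\ge2$, and let $\kappa\ge1$ be nondecreasing. Then
\[
\lim_{\psi\to0}\omega_{d,\kappa}(\psi)=0
\quad\mbox{if and only if}\quad
\liminf_{m\to\infty}\frac{\kappa(m)}{\sqrt{\ln\ln m}}=0 .
\]
If $\kappa$ is constant, then, as $\psi\to0$,
\[
\omega_{d,\kappa}(\psi)=\Theta\bigg(\frac1{\sqrt{\ln\ln\ln(1/\psi)}}\bigg).
\]
\end{theorem}
\begin{proof}
For large $m$, let $K$ be the largest integer with $K^{K+1}\le m$. Then $\ln K\sim\ln\ln m$. Theorem \ref{th:val} gives $\limsup_{\psi\to0}\omega_{d,\kappa}(\psi)\le80d\kappa(m)/\sqrt{\ln K}$. This proves sufficiency.

For necessity, note that adding idle variables, which $V$ ignores, changes neither the separators, nor the error, nor $n\Psi$ and $n\Gamma$. If the lower limit is positive, then $\kappa(m)\ge c\sqrt{\ln\ln m}$ for some $c>0$ and all $m\ge16$. Pad the instances of Theorem \ref{th:bad} so that the dimension is multiplied by $\lambda=\lceil c_0/c\rceil$. They then belong to $\ssF_d(\kappa)$, their losses tend to zero, and their errors per variable are at least $1/(1600\lambda)$.

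Now let $\kappa$ be constant and $\psi$ small. For the upper bound, apply Theorem \ref{th:val} with the largest $K$ such that $M(2K)^{2M}\le\psi^{-1/2}$. Then $\ln K\sim\ln\ln\ln(1/\psi)$, and the last two terms of the bound are $O(\sqrt\psi)$.

For the lower bound, take the least $L$ for which the dimension $n$ in Theorem \ref{th:bad} satisfies $\exp(-n^{1/4})\le\psi$. Then $n=\Theta(\ln^4(1/\psi))$. Multiply the dimension by $\lambda=\lceil c_0\sqrt{\ln\ln n}\,\rceil$. For $m\le n$ the separators have size at most $\lambda n/\sqrt m$, and for $m>n$ no deletion is needed. The padded instance therefore belongs to $\ssF_2(1)$, and its error per variable is at least $1/(1600\lambda)$.
\end{proof}

\begin{remark}\rm
The random order in Theorem \ref{th:val} cannot be replaced by an arbitrary fixed order, even when all components have size two. Let $f=-\frac12\sum_{j=1}^{n/2}x_j(1+y_j)$, and fix all the $x_j$ first. No variable is buried during this phase. While some $x_j$ is free, let $V=V^*+\frac12(\min\{r,n/8\}-n/8)$, where $r$ is the number of variables fixed to $1$. Afterwards let $V=V^*$. A deviation occurs only in step $n/2$, and only with probability $e^{-\Omega(n)}$. Yet $V(\rt)=\max f-n/16$.
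\end{remark}

\section{Examples}

We use the following consequence of the separator theorems for planar graphs \cite{LT} and for graphs with an excluded minor \cite{AST}. For every graph $H$ there is a constant $c_H\ge1$ such that, in any $H$-minor-free graph on $\nu$ nodes and for every $m$, deleting at most $c_H\nu/\sqrt m$ nodes leaves components of size at most $m$. The three problems below are examples of \cite{MWDS}.

\subsection{Weighted satisfiability}
Let $f$ be a weighted sum of Boolean functions, with weights in $[-1,1]$. Suppose each function involves between $1$ and $d$ variables, each variable occurs in at most $d$ functions, and the incidence graph is $H$-minor-free. That graph has at most $(d+1)n$ nodes. Replacing every deleted function by its variables shows that $f/d\in\ssF_d(\kappa)$ with the constant $\kappa=d(d+1)c_H$. Hence Theorems \ref{th:sol} and \ref{th:val} apply to every distribution over such instances.

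\subsection{Weighted independent sets}
Consider an $H$-minor-free graph with edge set $E$, degrees at most $d$, and node weights $w_i\in[0,1]$. Let
\[
f(x)=\sum_iw_ix_i-\sum_{\{i,j\}\in E}x_ix_j .
\]
Dropping an endpoint of a violated edge does not decrease $f$. So every $x$ yields an independent set of weight at least $f(x)$, and $\max f$ is the optimal weight. Since $f/d\in\ssF_{d+1}(c_H)$, both theorems apply.

\subsection{Maximum cuts}
Let $f(x)=\sum_{i,j}R_{ij}x_i(1-x_j)$, where $|R_{ij}|\le1$ and the nonzero entries lie on the edges of a graph with degrees at most $d$. With one term for each edge, $f/d\in\ssF_d$. If the graph is $H$-minor-free, both theorems apply again.

A three-dimensional cubic grid is $(O(m^{-1/3}),m)$-separable. Theorem \ref{th:sol} still provides approximately optimal solutions there, but these separators are above the threshold of Theorem \ref{th:sharp}. The instances of Theorem \ref{th:bad} have terms with large scopes, so they do not decide whether the estimated values must be accurate for pairwise terms on this grid. They also leave open whether the rate improves for planar instances with bounded scopes.

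\end{document}
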